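# Kendall's Tau within Slices: Inverse Regression without a Blind Spot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliced inverse regression (SIR) can be computed from the covariance between slices or from the covariance within slices, with the same result. Elliptical SIR replaces the first by the multivariate Kendall's tau matrix, and its population target, like that of SIR, misses symmetric links. We ask what happens if the second is replaced instead, and show that the blind spot disappears. For normal, Student, Cauchy, Laplace and many other normal scale mixtures, the smallest eigenvector of the within-slice Kendall's tau matrix is the index of every single index model. No moments, coverage condition or knowledge of the generating variable are needed. The condition on the mixing law is an operator monotonicity property, for which we prove a converse. A modified matrix covers all elliptical distributions in dimension at least four. For the non-normal mixtures in our class, the estimator converges at the rate $\sqrt{p/n}$ for every link, with unknown scatter. Repeating the procedure recovers a multiple index central subspace at the root-$n$ rate.

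*Keywords:* Multivariate Kendall's tau; Sliced inverse regression; Elliptical distribution; Central subspace; Exhaustiveness; Operator monotone function.

*MSC subject classifications:* Primary 62H12; secondary 62G20.

## 1 Introduction

Consider a response $Y$ and covariates $X\in\mathbb R^p$ such that
$$Y\perp\!\!\!\perp X\mid(\beta_1^TX,\dots,\beta_K^TX),\qquad K<p. \tag{1.1}$$
The smallest span of such vectors is the central subspace (Cook (1998)). Sliced inverse regression (SIR, Li (1991)) estimates directions in it from the curve $E(X|Y)$. Hsing and Carroll (1992) studied the equivalent within-slice form, and Lin, Zhao and Liu (2018) treated diverging $p$. For heavy-tailed covariates, Zhang, Chen and Zhou (2018) proposed elliptical SIR (ESIR), which uses the multivariate Kendall's tau matrix of that curve. Solea, Christou and Song (2026) developed Kendall's tau inverse regression for functional data.

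A matrix built from $E(X|Y)$ sees nothing when the link is symmetric. Sliced average variance estimation (SAVE, Cook and Weisberg (1991)) and directional regression (DR, Li and Wang (2007)) add second moments, and Luo, Wang and Tsai (2009) adapted them to heavy tails. Liu, Zhang and Li (2026) recently obtained the rate $\sqrt{p/n}$ for inverse moment matrices with sub-Gaussian covariates. To recover the whole subspace, these methods need a coverage condition, which says that the chosen moments happen to detect the dependence.

Other methods avoid this condition at a price. Wang and Xia (2008) and Sheng and Yin (2016) use smoothing or nonconvex optimization with $p$ fixed. The spectral methods of Zhu and Zeng (2006) and Damian, Lee and Bruna (2025) use the density of the covariates, taken to be normal. Joshi et al. (2025) treat spherical covariates and show the value of the radial variable, with guarantees stated through the harmonic coefficients of a known link.

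Our question comes from ESIR. For the covariance, the analysis of variance identity makes the between-slice and within-slice matrices equivalent. Kendall's tau obeys no such identity. *What does it detect when it is computed within the slices?* We obtain the following answers.

1. For a large class of normal scale mixtures, it detects every dependence of the form (1.1). When $K=1$, its smallest eigenvector is the index (Theorem 1).
2. This is not a consequence of ellipticity. Among regular mixing densities, our class is the largest one that has this property and is closed under powers (Theorem 2). A modification works for all elliptical laws when $K=1$ and $p\ge4$ (Theorem 3).
3. For the non-normal members of the class, one eigenvector computation attains the rate $\sqrt{p/n}$ for every single index model (Theorem 4). For fixed $p$, $K$ such computations recover the central subspace at the root-$n$ rate (Theorem 5).

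The closest earlier method is contour regression (Li, Zha and Chiaromonte (2005)), to which we owe the idea of taking the smallest eigenvectors of differences with similar responses. Its differences are not normalized, and the required ordering of the eigenvalues is imposed as Assumption 2.1 of that paper. Here the ordering is proved, and the normalization is what makes it true. Comparing supervised and unsupervised scatter matrices is also the theme of Liski, Nordhausen and Oja (2014). Our contribution is thus the inequality behind Theorem 1 and its consequences, rather than the definition of the matrix.

Section 2 gives the background, and Section 3 presents the population results and the algorithm. Convergence rates are in Section 4 and examples in Section 5. Section 6 concludes, and the last section contains the technical proofs.

## 2 Background

### 2.1 Elliptical distributions and scale mixtures

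Write $X=\mu+\Sigma^{1/2}Z$, where $Z$ is spherical and $\Sigma$ is positive definite with trace $p$. Except in Theorem 3, we take $Z=\sqrt V\,G$, with $G\sim N(0,I_p)$ and $V>0$ independent of $G$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

Mixing densities are taken with respect to $dv/v$. For such a density $f$, put
$$\ell(v)=vf'(v)/f(v).$$

**Condition (H).** Either $V$ is constant, or it has a positive $C^1$ density for which $x\mapsto-\ell(\sqrt x)$ is operator monotone on $(0,\infty)$.

By Löwner's theorem (Bhatia (1997), Chapter V), the second case means that
$$\ell=a_0+\int_{[0,1]}\ell_t\,\nu(dt),\qquad \ell_t(v)=(1-v^2)u_t(v),\qquad u_t(v)=\frac1{t+(1-t)v^2}, \tag{2.1}$$
for a constant $a_0$ and a finite measure $\nu$. In the terminology of Bondesson (1992), $V^2$ has a hyperbolically completely monotone density.

The function $\log x$ is operator monotone, and $x^s/s$ is so exactly when $0<|s|\le1$. Hence (H) holds for lognormal $V$ and for every density
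$$f(v)\propto v^a\exp(-bv^r-cv^{-s}),\qquad b,c\ge0,\quad 0<r,s\le2.$$
This covers the multivariate $t$ with any positive degrees of freedom, the multivariate Laplace, and all symmetric generalized hyperbolic laws.

Call $f$ *regular* if it is positive and $C^1$ and $E|\ell(V)|=\int|f'|<\infty$. Each $\ell_t$ is decreasing, so densities satisfying (H) are unimodal and regular.

### 2.2 Multivariate Kendall's tau

Let $\kappa(d)=dd^T/|d|^2$ and $\kappa(0)=0$. The Kendall's tau matrix of $X$ is $M=E\kappa(X-\tilde X)$, where a tilde denotes an independent copy (Han and Liu (2018)). Its sample version averages $\kappa$ over all pairs of observations.

Given a variable $T$, let $Z'$ be a conditionally independent copy of $Z$ given $T$. The *within-slice Kendall's tau matrix* is
$$W(Z|T)=E\,\kappa(Z-Z'). \tag{2.2}$$
It has trace one when the conditional laws have no atoms. It equals $I_p/p$ when $T$ is independent of $Z$.

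## 3 Within-slice Kendall's tau regression

### 3.1 Sliced inverse regression and its elliptical version

Let $\mathcal S$ be the central subspace for $Y$ on $Z$, so that the one for $X$ is $\Sigma^{-1/2}\mathcal S$. When $\operatorname{Cov}(Z)=I_p$,
$$\operatorname{Cov}\{E(Z|Y)\}+E\{\operatorname{Cov}(Z|Y)\}=I_p. \tag{3.1}$$
SIR takes the largest eigenvectors of the first term, or equivalently the smallest eigenvectors of the second. ESIR uses the Kendall analogue of the first term, while (2.2) is the analogue of the second.

ESIR also standardizes by $M^{-1/2}$. This does not in general produce a spherical vector: for $p=2$, $M=\Sigma^{1/2}/\operatorname{tr}\Sigma^{1/2}$. We therefore standardize by $\Sigma^{-1/2}$, and we do not use the theorems of Zhang, Chen and Zhou (2018).

### 3.2 The within-slice matrix

**Theorem 1.** *Assume (H), and let $Y\perp\!\!\!\perp Z\mid P_{\mathcal S}Z$ for a proper subspace $\mathcal S$ of $\mathbb R^p$, $p\ge2$. Then $W(Z|Y)$ acts on $\mathcal S^\perp$ as multiplication by a number $\lambda_0$, and*
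$$\lambda_0\ge1/p,\quad\text{with equality if and only if }Y\perp\!\!\!\perp Z.$$
*Thus, if $Y$ depends on $Z$, the matrix has an eigenvalue below $1/p$, and every eigenvector with such an eigenvalue lies in $\mathcal S$. If moreover $\dim\mathcal S=1$, the smallest eigenvalue is simple and its eigenvector spans $\mathcal S$.*

*Proof.* Orthogonal maps that fix $\mathcal S$ pointwise preserve the law of $(Y,Z)$. They therefore commute with $W(Z|Y)$, which gives the first assertion.

Choose coordinates with $e_p\perp\mathcal S$. For bounded $h$ not depending on $z_p$, put
$$Q[h]=E\Big[h(Z)h(\tilde Z)\frac{(Z_p-\tilde Z_p)^2}{|Z-\tilde Z|^2}\Big]. \tag{3.2}$$
Lemma 2 in Section 7 shows that $Q[h]>0$ unless $h=0$ almost everywhere.

Suppose first that $Y$ takes finitely many values, with probabilities $\pi_j$. Let $h_j=P(Y=j|Z)/\pi_j$. Since $\sum_j\pi_jh_j=1$ and $Q[1]=1/p$,
$$\lambda_0=\sum_j\pi_jQ[h_j]=\frac1p+\sum_j\pi_jQ[h_j-1]. \tag{3.3}$$
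This proves the claim for such $Y$. The same decomposition shows that splitting a slice cannot decrease $\lambda_0$.

For general $Y$, take nested finite slicings $J_m$ that generate $\sigma(Y)$. By martingale convergence, the law of $Z$ given $J_m$ converges weakly, almost surely, to its law given $Y$. The limit has no atoms, because $Z_p$ has a density given $(Y,P_{\mathcal S}Z)$. As $\kappa$ is bounded and continuous away from zero,
$$W(Z|J_m)\to W(Z|Y). \tag{3.4}$$
If $Y$ depends on $Z$, so does some $J_m$, and monotonicity gives $\lambda_0>1/p$. The remaining assertions follow because the trace is one. ∎

By (3.3), $\lambda_0-1/p$ is a kernel measure of dependence, related to distance covariance (Székely, Rizzo and Bakirov (2007)). It appears as an eigenvalue, so no search over subspaces is required.

When $K>1$, Theorem 1 guarantees at least one direction. The others are found by adding the known directions to the response, a device used for normal covariates by Damian, Lee and Bruna (2025).

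**Corollary 1.** *Assume (H), and let the central subspace $\mathcal S$ have dimension $K<p$. Let $B$ have $k<K$ orthonormal columns in $\mathcal S$. Then the eigenvalue of $W(Z|Y,B^TZ)$ on $\mathcal S^\perp$ exceeds $1/(p-k)$. Consequently, every minimizer of $\eta^TW(Z|Y,B^TZ)\eta$ over unit vectors with $B^T\eta=0$ lies in $\mathcal S$.*

*Proof.* Given $B^TZ=z$, the remaining $p-k$ coordinates form a normal scale mixture. For nonconstant $V$, its mixing density is proportional to $f(v)v^{-k/2}e^{-|z|^2/(2v)}$, which satisfies (H). Apply Theorem 1 conditionally and average over $z$. Equality would force $Y\perp\!\!\!\perp Z\mid B^TZ$, contradicting $k<K$. ∎

### 3.3 The role of the mixing law

Call a mixing law *blind in dimension $p$* if there is a binary $Y$, depending on $Z$ through $Z_1$ and not independent of it, with $W(Z|Y)=I_p/p$.

**Theorem 2.**

*(i) A regular density $f$ satisfies (H) if and only if none of the densities proportional to $f^m$, $m\ge1$, is blind in any dimension $p\ge2$.*

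*(ii) Let $V^r$ have a gamma distribution, with $r\ne0$. If $|r|\le2$, the law of $V$ is blind in no dimension $p\ge2$. If $|r|>2$, it is blind in all sufficiently large dimensions.*

For a single index, these failures can be repaired. We project onto the sphere, as in Luo, Wang and Tsai (2009), and also slice on the radius.

**Theorem 3.** *Let $p\ge4$, and let $Z$ be any spherical vector with $P(Z=0)=0$. Suppose that $Y\perp\!\!\!\perp Z\mid\eta^TZ$ and that $Y$ is not independent of $Z$. Put $R=|Z|$ and $U=Z/R$. Then the smallest eigenvalue of $W(U|Y,R)$ is simple, with eigenvector $\eta$.*

### 3.4 The algorithm

Let $c_m(x)$ record the position of $x$ among the cut points $1/3+i2^{-m}$, $|i|\le m2^m$. These grids are nested and avoid zero. Given independent observations $(X_i,Y_i)$, $i\le n$, proceed as follows.

1. Let $\hat\Sigma$ be the estimator of Tyler (1987), with trace $p$, computed from the differences $X_{2i}-X_{2i-1}$. Let $\hat\mu$ be the coordinatewise median, and put $\hat Z_i=\hat\Sigma^{-1/2}(X_i-\hat\mu)$.
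2. Divide the range of $Y$ into finitely many fixed slices, with label $J$.
3. Having found $\hat\eta_1,\dots,\hat\eta_k$ (initially $k=0$), group the observations into cells according to $(J_i,c_m(\hat\eta_1^T\hat Z_i),\dots,c_m(\hat\eta_k^T\hat Z_i))$.
4. Form $\hat W=\sum_c(n_c/n)\hat M_c$ over the cells of size $n_c\ge2$, where $\hat M_c$ is the sample Kendall's tau matrix of the $\hat Z_i$ in cell $c$. Let $\hat\eta_{k+1}$ minimize $\eta^T\hat W\eta$ over unit vectors orthogonal to the earlier ones.
5. After $K$ passes, return $\hat\beta_k=\hat\Sigma^{-1/2}\hat\eta_k$, $k\le K$.

For $K=1$, neither $\hat\mu$ nor the grid affects the result.

## 4 Asymptotic properties

We measure accuracy in the single index case by
$$R^2(\hat\beta_1)=\frac{(\hat\beta_1^T\Sigma\beta_1)^2}{\hat\beta_1^T\Sigma\hat\beta_1\cdot\beta_1^T\Sigma\beta_1}.$$

**Theorem 4.** *Let $\mathcal S$ be spanned by a unit vector $\eta$, and assume the following conditions.*

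*(1) The law of $V$ is fixed, nondegenerate, and satisfies (H).*

*(2) The law of $J$ given $\eta^TZ$ is fixed, and $J$ is not independent of $Z$.*

*Let $\mu$, $\Sigma$ and $\eta$ vary arbitrarily with $p\ge2$. If $p/n\to0$, then*
$$1-R^2(\hat\beta_1)=O_p(p/n).$$

Dependence between $J$ and $Z$ is necessary for any method based on $J$. Nothing is assumed about moments, the smoothness of the link or the condition number of $\Sigma$. The constant depends on the two fixed laws.

Normal covariates are excluded for a reason. For them, and for every $L$, some links require about $p^{L/2}$ observations from statistical query and low-degree methods (Damian et al. (2024)). By Theorem 4, no such hierarchy exists for $t$ covariates with any fixed degrees of freedom.

**Theorem 5.** *Assume (H), fix $p>K\ge1$, and suppose that $J$ has the same central subspace as $Y$. There is $m_0$ such that, for each fixed $m\ge m_0$, the orthogonal projection onto the span of $\hat\beta_1,\dots,\hat\beta_K$ is within $O_p(n^{-1/2})$ of the projection onto the central subspace of $Y$ on $X$.*

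The assumption on $J$ does not restrict the model. Along nested slicings that generate $\sigma(Y)$, the central subspaces increase and so are eventually constant. Their limit is a dimension reduction subspace for $Y$, and hence equals $\mathcal S$.

## 5 Examples

The following calculations are exact; we report no simulations. Write $\lambda_1$ for the eigenvalue of $W(Z|Y)$ in the index direction.

**Model (A1).** Let $Z\sim N(0,I_2)$ and $Y=|Z_1|$, so that $E(Z|Y)=0$. The difference $Z_1-Z_1'$ equals $0$ or $2Z_1$ with equal probabilities. For $a,b>0$ we have $E[a^2G_1^2/(a^2G_1^2+b^2G_2^2)]=a/(a+b)$. Therefore
$$W(Z|Y)=\operatorname{diag}(1-1/\sqrt2,\ 1/\sqrt2).$$

**Model (A2).** Keep $Y=|Z_1|$, and let $Z$ be multivariate $t$ with $d$ degrees of freedom. Given $Y$, the two mixing variables are $(d+Y^2)/\chi$ and $(d+Y^2)/\tilde\chi$, where $\chi,\tilde\chi$ are independent $\chi^2_{d+1}$ variables. As $p\to\infty$,
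$$p\lambda_1\to2\,E\frac{Y^2}{d+Y^2}\;E\frac{\chi\tilde\chi}{\chi+\tilde\chi}=\frac2{d+1}\cdot\frac{(d+1)^2}{2(d+2)}=\frac{d+1}{d+2}.$$
Hence $p(\lambda_0-\lambda_1)\to1/(d+2)$. Heavier tails widen the gap, and Cauchy covariates give the limit $1/3$.

**Model (A3).** Let $Z$ be normal and $P(Y=\pm1|Z)=\{1\pm g(Z_1)\}/2$. Take $g\ne0$ with $|g|\le1$, orthogonal under $N(0,1)$ to all polynomials of degree at most $L\ge2$. All inverse moments up to order $L$ are then constant. The population matrices of SIR, ESIR, SAVE, DR and simple contour regression are uninformative, while Theorem 1 identifies $e_1$.

## 6 Discussion

Moving Kendall's tau from one term of (3.1) to the other turns a robust first-moment method into an exhaustive one. The same normalization removes both the moment assumptions and the coverage condition.

Several questions remain. Theorem 2(i) characterizes (H) through the powers of a density, and we do not claim that (H) is necessary for an individual density. Theorem 3 is a population result. Theorem 5 takes $K$ as known and $p$ as fixed, and does not give a rule for choosing the grid.

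## 7 Proofs

Put $D=Z-\tilde Z$, $S=V+\tilde V$ and
$$\Gamma(v,w)=\frac{v\ell(v)+w\ell(w)}{v+w}.$$
Inside expectations, kernels are evaluated at $(V,\tilde V)$. A regular density tends to zero at $0$ and $\infty$. Integration by parts therefore gives
$$E[V\phi'(V)]=-E[\ell(V)\phi(V)] \tag{7.1}$$
whenever $\phi$ is $C^1$ with $\phi$ and $v\phi'$ bounded.

### 7.1 Lemmas

**Lemma 1.** *Let $f$ satisfy (H). Let $q$ be a bounded kernel with $Eq=0$. Suppose that $E[g(V)g(\tilde V)q]\ge0$ for $g(v)=u_t(v)$ and $g(v)=vu_t(v)$, $0<t<1$. Then $E[\Gamma q]\ge0$.*

*Proof.* Define $\Gamma_t$ from $\ell_t$ as $\Gamma$ is defined from $\ell$. Since $(1-t)\ell_t=u_t-1$, direct calculation gives
$$(1-t)\Gamma_t(v,w)=\{t+(1-t)vw\}u_t(v)u_t(w)-1. \tag{7.2}$$
This factorization also appears in Audenaert (2011). It shows that $E[\Gamma_tq]\ge0$ for $0<t<1$.

All $\ell_t(v)$ have the sign of $1-v$, so $\int E|\ell_t(V)|\,\nu(dt)=E|\ell(V)-a_0|<\infty$. If $\nu$ has an atom at $0$ or $1$, the inequality extends to that endpoint by dominated convergence, using $|\ell_t|\le|\ell_0|/(1-t)$ or $|\ell_t|\le|\ell_1|/t$. Now integrate over $t$. ∎

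**Lemma 2.** *Assume (H) and $p\ge2$. If $h$ is bounded and does not depend on $z_p$, then $Q[h]\ge0$, with equality only if $h=0$ almost everywhere.*

*Proof.* Let $\varphi_v$ be the $N(0,vI_p)$ density. Put $F_v=h\varphi_v$, $b(v)=\int F_v$ and
$$q(v,w)=\iint\frac{(x_p-y_p)^2}{|x-y|^2}F_v(x)F_w(y)\,dx\,dy,$$
so that $Q[h]=Eq$.

*Step 1: the normal case.* For functions $F,H$ that are polynomials times some $F_v$, define
$$\langle F,H\rangle=-\iint\log|x-y|\;\partial_pF(x)\,\partial_pH(y)\,dx\,dy.$$
Use $-2\log|d|=\int_0^\infty(e^{-s|d|^2}-e^{-s})\,ds/s$, the identity $\int\partial_pF=0$, and the Fourier transform of the Gaussian. They give the classical formula for logarithmic energy,
$$\langle F,H\rangle=C_p\int\xi_p^2\,|\xi|^{-p}\,\hat F(\xi)\overline{\hat H(\xi)}\,d\xi,\qquad C_p>0. \tag{7.3}$$

Write $d=x-y$, $L_1=d_p/|d|^2$ and $L_2=|d|^{-2}-2d_p^2|d|^{-4}$. For almost all values of the other coordinates, $\log|d|$ is smooth in $(x_p,y_p)$. Integrating first in these two variables, by parts, gives
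$$\langle F,H\rangle=-\iint L_1\,\partial_pF(x)H(y)=\iint L_1F(x)\,\partial_pH(y)=\iint L_2F(x)H(y). \tag{7.4}$$
Since $v\,\partial_pF_v=-x_pF_v$, the first two forms yield
$$q(v,w)=(v+w)\langle F_v,F_w\rangle. \tag{7.5}$$
With (7.3), this proves the lemma for constant $V$. From now on $V$ has a density $f$, and we write $Q_f=Q[h]$.

*Step 2: an identity.* Put $r(v,w)=\sum_{i=1}^p\langle x_iF_v,x_iF_w\rangle$. We have
$$(|x|^2+|y|^2-2x^Ty)L_2=1-2d_p^2/|d|^2,\qquad |x|^2F_v=pvF_v+2v^2\partial_vF_v.$$
The last form in (7.4), together with (7.5), therefore gives
$$(p+2)q+2(v^2\partial_v+w^2\partial_w)\frac q{v+w}=b(v)b(w)+2r. \tag{7.6}$$
The functions $q$, $v\partial_vq$ and $w\partial_wq$ are bounded, because $\int|v\partial_v\varphi_v|$ does not depend on $v$. By (7.6), $r$ is bounded as well.

Apply (7.1) to $\phi(v)=vq(v,w)/(v+w)$. This gives
$$E[V^2\partial_v(q/S)]=-E[\{1+\ell(V)\}Vq/S].$$
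Taking expectations in (7.6), and using the symmetric formula in $w$, we obtain
$$pQ_f=\{Eh(Z)\}^2+2Er+2E[\Gamma q]. \tag{7.7}$$
Since $r(v,v)$ is bounded, (7.3), the Cauchy–Schwarz inequality and Fubini's theorem give
$$Er=C_p\int\xi_p^2\,|\xi|^{-p}\,\big|E\nabla\hat F_V(\xi)\big|^2d\xi\ge0. \tag{7.8}$$
For $h=1$ we have $q=1/p$, so (7.7) also shows that $E\Gamma\le0$.

*Step 3: nonnegativity for elementary densities.* Call $f$ elementary if $\nu$ in (2.1) has finite support in $(0,1)$. Then
$$\ell=-a+\sum_i\gamma_iu_{t_i},\qquad\gamma_i>0.$$
As $f(v)\sim Cv^{-a}$ at infinity, the index $a$ is positive. By (7.2),
$$\Gamma(v,w)=-a+\sum_j\theta_jg_j(v)g_j(w),\qquad\theta_j>0.$$
Here each $g_j$ is a multiple of some $u_t(v)$ or $vu_t(v)$, scaled so that $Eg_j(V)=1$. In particular, $\sum_j\theta_j=a+E\Gamma\le a$.

Multiplying $f$ by $g_j$ adds $-2+2tu_t$ or $-1+2tu_t$ to $\ell$. So $g_jf$ is an elementary density with index at most $a+2$. Equations (7.7) and (7.8) give
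$$(p+2a)Q_f\ge2\sum_j\theta_jQ_{g_jf}.$$
Keeping $h$ fixed, let $N(A)$ be the supremum of $\max(-Q_f,0)$ over elementary $f$ with index at most $A$. Then
$$N(A)\le\frac{2A}{2A+p}\,N(A+2),\qquad N(A)\le\sup|h|^2.$$
Since $\prod_{j\ge0}(2A+4j)/(2A+4j+p)=0$, iteration gives $N(A)=0$.

*Step 4: nonnegativity under (H).* Approximate $\nu$ weakly by measures with finite support in $(0,1)$. The corresponding functions $\ell^{(n)}$ are nonincreasing and converge to $\ell$ locally uniformly. There are $v_0<v_1$ with $\ell(v_0)>0>\ell(v_1)$. Hence, for some $C,\varepsilon>0$ and all large $n$,
$$\exp\int_1^v\ell^{(n)}(s)\,\frac{ds}s\le C\min(v,1/v)^\varepsilon.$$
After normalization, these elementary densities converge to $f$ in $L^1(dv/v)$. As $q$ is bounded, $Q_f\ge0$.

*Step 5: strictness.* Suppose that $Q_f=0$. The densities proportional to $u_tf$ and $vu_tf$ satisfy (H). Step 4 and Lemma 1 then give $E[\Gamma q]\ge0$. By (7.7) and (7.8), $E\nabla\hat F_V=0$ almost everywhere.

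Because $h$ does not depend on $x_p$,
$$|\hat F_v(\xi)|\le Ce^{-v\xi_p^2/2},\qquad|\nabla\hat F_v(\xi)|\le C(\sqrt v+v|\xi_p|)e^{-v\xi_p^2/2}\le C'/|\xi_p|.$$
Thus $E\hat F_V$ is $C^1$ with zero gradient on each half-space $\pm\xi_p>0$. It tends to zero as $|\xi_p|\to\infty$, so it vanishes. It is the Fourier transform of $h$ times the positive density of $Z$, and therefore $h=0$ almost everywhere. ∎

**Lemma 3.** *Let $f$ be regular, and let $g$ be a bounded function of $z_1$ with $Eg(Z_1)=0$. Put*
$$b(v)=E[g(Z_1)|V=v],\qquad c(v)=E[Z_1g(Z_1)|V=v],\qquad \Gamma^*(v,w)=\Gamma(v,w)+\frac{2vw}{(v+w)^2}.$$
*Then, as $p\to\infty$,*
$$p^2Q[g]\to\Lambda[g]:=2E\frac{c(V)c(\tilde V)}S+2E[\Gamma^*b(V)b(\tilde V)]. \tag{7.9}$$
*If $g$ is not almost everywhere zero, then $\Lambda[g]>0$ whenever $g$ is odd or $f$ satisfies (H).*

*Proof.* By symmetry and $Eg(Z_1)=0$,
$$(p-1)Q[g]=-E[g(Z_1)g(\tilde Z_1)D_1^2/|D|^2].$$
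The vector $D/\sqrt S$ is standard normal, so $pD_1^2/|D|^2-D_1^2/S\to0$ in $L^1$. The limit of $p^2Q[g]$ is therefore $E[g(Z_1)g(\tilde Z_1)(S-D_1^2)/S]$. Since $E[(Z_1^2-v)g(Z_1)|V=v]=2v^2b'(v)$, this equals
$$2E[c(V)c(\tilde V)/S]-4E[V^2b'(V)b(\tilde V)/S].$$
Applying (7.1) to $\phi(v)=vb(v)/(v+w)$ proves (7.9).

Equivalently,
$$\Lambda[g]=2\int_0^\infty\{Ec(V)e^{-sV}\}^2ds+4\int_0^\infty s\{EVb(V)e^{-sV}\}^2ds+2E[\Gamma b(V)b(\tilde V)].$$
The last term is zero for odd $g$. Under (H) it is nonnegative, by Lemma 1 with $q(v,w)=b(v)b(w)$.

In either case, $\Lambda[g]=0$ forces $b=c=0$ by uniqueness of Laplace transforms. After the substitution $y=z_1^2$, the functions $\sqrt v\,b(v)$ and $\sqrt v\,c(v)$ are themselves Laplace transforms in $1/(2v)$. Their vanishing forces the even and odd parts of $g$, respectively, to vanish. ∎

### 7.2 Proof of Theorem 2

Replacing $f$ by $f^m$ multiplies $\ell$ by $m$, and so preserves (H) and regularity. In (ii), $\ell(v)=\text{constant}-rv^r$, so (H) holds exactly when $|r|\le2$. The assertions of non-blindness thus follow from Theorem 1.

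Suppose now that (H) fails. We first show that there are points $v_i>0$ and numbers $a_i$ with
$$\sum_ia_i=0,\qquad\sum_{i,j}a_ia_j\Gamma(v_i,v_j)<0. \tag{7.10}$$
For $v\neq1$, put $\psi(v)=v\{\ell(v)-\ell(1)\}/(1-v^2)$. Then
$$\Gamma(v,w)-\Gamma(v,1)-\Gamma(1,w)+\Gamma(1,1)=(1-v)(1-w)\frac{\psi(v)+\psi(w)}{v+w}.$$
If (7.10) were impossible, the kernel $\{\psi(v)+\psi(w)\}/(v+w)$ would be positive semidefinite away from $1$. Its $2\times2$ minors show that either $\psi=0$, or $\psi>0$ and $|\log\psi(v)-\log\psi(w)|\le|\log v-\log w|$. So $\psi$ would extend continuously to $1$.

Audenaert (2011, Theorem 2.1 and formula (2)) proved that this kernel is positive semidefinite on $(0,\infty)$ only if
$$\frac{\psi(v)}v=\frac{c_0}{v^2}+c_1+\int_0^\infty\frac{\rho(ds)}{s+v^2}$$
for some $c_0,c_1\ge0$ and a positive measure $\rho$. The substitution $t=s/(1+s)$ turns this into (2.1), a contradiction. Hence (7.10) holds.

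Next we arrange that (7.10) holds with $\Gamma^*$ in place of $\Gamma$. In (i), replace $f$ by $f^m$ with $m$ large, which multiplies the negative sum by $m$. In (ii), replace each $v_i$ by $sv_i$ with $s^r$ large, which multiplies it by $s^r$. Neither operation changes the contribution of $2vw/(v+w)^2$.

Replacing the point masses by narrow bumps gives a bounded $b_0$ with $Eb_0(V)=0$ and $E[\Gamma^*b_0(V)b_0(\tilde V)]<0$. This quadratic form is continuous on $L^1((1+|\ell|)\,dP_V)$. The functions $e^{-s^2v/2}$ span a dense subspace of that space, by the Hahn–Banach theorem and uniqueness of Laplace transforms. They are the conditional means of $\cos(sZ_1)$ given $V=v$. Approximating $b_0$ and subtracting the mean, we obtain a bounded even $g_0$ with $Eg_0(Z_1)=0$ and $\Lambda[g_0]<0$.

For $g_1(z)=\operatorname{sign}z$, Lemma 3 gives $\Lambda[g_1]>0$. For all large $p$, therefore, $Q[g_0]<0<Q[g_1]$. By continuity, some convex combination $g$ of the two has $Q[g]=0$. It is nonzero, because $g_0$ is even and $g_1$ is odd. Scale it so that $|g|\le1$, and set $P(Y=\pm1|Z)=\{1\pm g(Z_1)\}/2$. Identity (3.3), which does not use (H), gives $\lambda_0=1/p$. Hence $W(Z|Y)=I_p/p$. ∎

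### 7.3 Proof of Theorem 3

Take $\eta=e_1$ and $\alpha=(p-2)/2$. Let $P_j$ be the Gegenbauer polynomials of index $\alpha$, with $P_j(1)=1$. For bounded $h$, put $m_j(h)=E[h(U_1)P_j(U_1)]$ and $m_{-1}=0$.

The spherical harmonics of degree $j$ have dimension $(j+\alpha)(2\alpha)_j/(\alpha\,j!)$, where $(\cdot)_j$ is the rising factorial. By the Funk–Hecke formula for Riesz kernels (see Beckner (1993)), the kernel $|u-\tilde u|^{-2}$ acts on them with eigenvalue $\alpha\,j!/\{(2\alpha-1)(2\alpha)_j\}$. Hence
$$E\frac{g(U_1)h(\tilde U_1)}{|U-\tilde U|^2}=\frac1{2\alpha-1}\sum_{j\ge0}(j+\alpha)\,m_j(g)\,m_j(h).$$

Write $m_j,y_j,z_j$ for the coefficients of $h(x)$, $xh(x)$, $x^2h(x)$, and put $\delta_j=m_{j+1}-m_{j-1}$. The three-term recurrence gives
$$2(j+\alpha)y_j=(j+2\alpha)m_{j+1}+jm_{j-1},$$
and the same relation expresses $z$ through $y$. Shifting indices,
$$\sum_j2(j+\alpha)m_jz_j=\sum_jy_j\{(j-1+2\alpha)m_{j-1}+(j+1)m_{j+1}\}.$$
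All these sums converge absolutely, by Parseval's identity. Therefore
$$E\Big[h(U_1)h(\tilde U_1)\frac{(U_1-\tilde U_1)^2}{|U-\tilde U|^2}\Big]=\frac2{2\alpha-1}\sum_j(j+\alpha)(m_jz_j-y_j^2)=-\sum_jy_j\delta_j.$$
Substitute $y_j=(m_{j+1}+m_{j-1})/2+\alpha\delta_j/\{2(j+\alpha)\}$. The first part telescopes, and the expectation equals
$$\frac{m_0^2}2-\frac\alpha2\sum_{j\ge0}\frac{\delta_j^2}{j+\alpha}.$$
This is strictly negative for every nonzero $h$ with mean zero.

Since $R\perp\!\!\!\perp U$, the conditional probability given $U$ of any slice of $(Y,R)$ is a function of $U_1$. The conditional laws of $U$ given $(Y,R)$ have no atoms, as they are invariant under rotations about $e_1$ and $|U_1|<1$. The argument of (3.3)–(3.4) now shows that $e_1$ has eigenvalue below $1/p$, unless $U\perp\!\!\!\perp(Y,R)$. The other eigenvalues are equal, and so exceed $1/p$.

It remains to exclude $U\perp\!\!\!\perp(Y,R)$. In that case, for each Borel set $A$, we could write $P(Y\in A|Z)=h(RU_1)=g(R)$ almost surely. For almost every value $r$ of $R$, the function $h$ would equal $g(r)$ almost everywhere on $(-r,r)$. Any two such intervals overlap, so $g(R)$ would be constant. This would make $Y$ independent of $Z$. ∎

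### 7.4 Proof of Theorem 4

*The eigenvalue gap.* Let $W=W(Z|J)$, with eigenvalues $\lambda_1$ on $\eta$ and $\lambda_0$ on $\eta^\perp$. Since the trace is one, $\lambda_0-\lambda_1=p\lambda_0-1$. By (3.3) and Lemma 3,
$$p(\lambda_0-\lambda_1)=\sum_j\pi_j\,p^2Q[h_j-1]\to\sum_j\pi_j\Lambda[h_j-1]>0.$$
Together with Theorem 1, this gives $\lambda_0-\lambda_1\ge c/p$ for all $p\ge2$, with $c>0$.

*The sampling error.* Let $\bar W$ be the sample matrix computed from the true $Z_i$. If $n_j$ is the size of slice $j$, then
$$\bar W=\sum_j\frac{n-1}{n_j-1}T_j,\qquad T_j=\binom n2^{-1}\sum_{i<i'}1\{J_i=J_{i'}=j\}\,\kappa(Z_i-Z_{i'}).$$
Also $W=\sum_jET_j/\pi_j$ and $\|ET_j\|\le1/p$.

The vector $\zeta=\sqrt p\,1\{J=\tilde J=j\}D/|D|$ is an indicator times a uniform vector on the sphere of radius $\sqrt p$. Its sub-Gaussian norm is therefore bounded by an absolute constant. For $N\ge p$ independent copies, Vershynin (2012, Remark 5.40) gives
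$$E\Big\|N^{-1}\sum_{i\le N}\zeta_i\zeta_i^T-E\zeta\zeta^T\Big\|\le C\sqrt{p/N}.$$
Following Hoeffding (1963), write $pT_j$ as an average, over permutations, of such means with $N=\lfloor n/2\rfloor$. Jensen's inequality transfers the bound to $pT_j$. Since $n_j/n=\pi_j+O_p(n^{-1/2})$,
$$\|\bar W-W\|=O_p\big(p^{-1}\sqrt{p/n}\big),\qquad\|\bar W\|=O_p(1/p).$$

*The standardization.* Lau and Ramachandran (2025, Theorem 1.1) proved the following for small $\varepsilon$. Tyler's estimator from $N\ge Cp/\varepsilon^2$ centered elliptical observations satisfies $\|\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}-I\|\le\varepsilon$ with probability at least $1-e^{-c\varepsilon^2N}$.

Our differences are such observations. Hence the polar decomposition $\hat\Sigma^{-1/2}\Sigma^{1/2}=OA$, with $O$ orthogonal, has $\epsilon:=\|A-I\|=O_p(\sqrt{p/n})$. For every $d$ and $\epsilon<1$,
$$(1+\epsilon)^{-2}A\kappa(d)A\preceq\kappa(Ad)\preceq(1-\epsilon)^{-2}A\kappa(d)A.$$
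Averaging gives $\|O^T\hat WO-\bar W\|=O_p(\epsilon/p)$.

By the Davis–Kahan theorem, $O^T\hat\eta_1=\pm\eta+O_p(\sqrt{p/n})$. The same holds for $\Sigma^{1/2}\hat\beta_1=AO^T\hat\eta_1$. Finally, $R^2(\hat\beta_1)$ is the squared cosine of the angle between this vector and $\eta$. ∎

### 7.5 Proof of Theorem 5

For a finite measure $\omega$, put
$$\Psi(\omega)=\frac1{\omega(\mathbb R^p)}\iint\kappa(x-y)\,\omega(dx)\,\omega(dy),\qquad\Psi(0)=0.$$
For a finite partition, the matrix (2.2) is the sum over cells of $\Psi$ applied to the measures $P(Z\in\cdot\,,\ \text{cell})$. Differentiation along the segment from $\omega$ to $\omega'$ gives
$$\|\Psi(\omega)-\Psi(\omega')\|\le2\sup_y\Big\|\int\kappa(x-y)(\omega-\omega')(dx)\Big\|+|(\omega-\omega')(\mathbb R^p)|\le3|\omega-\omega'|(\mathbb R^p). \tag{7.11}$$

*A uniform gap.* Let $B$ have $k<K$ orthonormal columns in $\mathcal S$. Put $W_m(B)=W(Z|J,c_m(B^TZ))$, with $c_m$ applied to each coordinate. By symmetry, this matrix acts on $\mathcal S^\perp$ as a scalar $\lambda_m(B)$. The argument for (3.4) and Corollary 1 show that $\lim_m\lambda_m(B)>1/(p-k)$.

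Suppose that such matrices $B_m$ converge to $B$. Write $B_m=O_mB$, where $O_m\to I$ is orthogonal and fixes $\mathcal S^\perp$ pointwise. Rotating $Z$ turns $B_m$ into $B$, and turns each function $P(J=j|Z=z)$ into its composition with $O_m$. These compositions converge in $L^1(P_Z)$. By (7.11), $\lambda_m(B_m)-\lambda_m(B)\to0$, and the same is true along subsequences. Compactness now gives $m_0$ and $\delta>0$ with
$$\lambda_m(B)\ge\frac1{p-k}+\delta\quad\text{for all }m\ge m_0,\ k<K\text{ and }B. \tag{7.12}$$

*Induction.* Fix $m\ge m_0$, and let $P$ project onto $\mathcal S^\perp$. Suppose that $\hat B=(\hat\eta_1,\dots,\hat\eta_k)$ satisfies $\|P\hat B\|=O_p(n^{-1/2})$. Then there is a random $B$, with orthonormal columns in $\mathcal S$, such that $\|\hat B-B\|=O_p(n^{-1/2})$.

Tyler's estimator is root-$n$ consistent. So is the median, because $P(0<Z_1<x)\ge cx$ for small $x$. Thus $\hat Z_i=AZ_i+a$, where $A-I$ and $a$ are $O_p(n^{-1/2})$. We claim that
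$$\|\hat W-W_m(B)\|=O_p(n^{-1/2}). \tag{7.13}$$
This follows from three replacements.

First, $\|\kappa(Ad)-\kappa(d)\|\le C\|A-I\|$ for all $d$, so we may use $Z_i$ in place of $\hat Z_i$ inside the kernel. Each of the finitely many cells then contributes $\Psi$ of its empirical measure, up to an error of at most $1/n$.

Second, consider the entries of $1\{J=j\}1_C(z)\kappa(z-y)$, where $y\in\mathbb R^p$ and $C$ is an intersection of at most $2K$ half-spaces. They are products of functions from bounded VC-subgraph classes, since the subgraphs of the entries of $\kappa(z-y)$ are described by polynomial inequalities of bounded degree. Their empirical means, and those of the indicators alone, therefore converge uniformly at the rate $n^{-1/2}$ (van der Vaart and Wellner (1996), Sections 2.6 and 2.10). By the first bound in (7.11), we may replace the empirical measures by population measures.

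Third, we move the cell boundaries to those defined by $B$. Turning the normal of a half-space through an angle $\theta$ changes it by a set of probability at most $\theta/\pi$, for any spherical law. The density of $Z_1$ at $x$ is at most $1/|x|$, so it is bounded near the nonzero cut points. The cells therefore change by sets of probability $O_p(n^{-1/2})$. The second bound in (7.11) completes the proof of (7.13).

The next direction satisfies $(I-\hat B\hat B^T)\hat W\hat\eta_{k+1}=\hat\lambda\hat\eta_{k+1}$. Here $\hat\lambda\le1/(p-k)$, because $\operatorname{tr}\hat W\le1$. Multiplying by $P$ and using (7.13), we get
$$\{\lambda_m(B)-\hat\lambda\}\,P\hat\eta_{k+1}=O_p(n^{-1/2}).$$
By (7.12), $|P\hat\eta_{k+1}|=O_p(n^{-1/2})$, which completes the induction.

After $K$ passes we have $K$ orthonormal vectors within $O_p(n^{-1/2})$ of the $K$-dimensional space $\mathcal S$. Multiplication by $\hat\Sigma^{-1/2}=\Sigma^{-1/2}+O_p(n^{-1/2})$ proves the theorem. ∎
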